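# Minimax Rates for CRPS Learning with Smooth and Drifting Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** CRPS learning combines quantile forecasts with weights that depend on time and on the probability level. In applications, the weights are smoothed across levels and allowed to drift. We determine how fast such weights can be learned. The benchmark uses convex weights from a Sobolev ball with smoothness $r>0$ in time and $s>0$ in the level, and it is scored by its integrated quantile loss. We assume bounded expert forecasts and a known horizon $T$, while the outcomes are arbitrary. For a fixed number of experts and large $T$, the minimax regret against time-invariant weights has order $T^{1/(2s+3)}$. This is the rate of least squares regression with one additional derivative. For drifting weights, the exponent is
$$\max\Big\{1-r,\ \frac1{2r+1},\ \frac{r+s}{2rs+3r+s}\Big\}.$$
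The bounds match up to constants, except for logarithmic factors at $r=1/2$ and $r=1$. Thus, smoothness across levels improves the exponent exactly when $r>1$. The rates are attained by a linear pool of isotonized penalized fits. In contrast, a forecaster who fixes convex weights of uniformly bounded variation before seeing the current forecasts, and reports the sorted combination, has worst-case regret of order at least $T^{1/4}$, even against the better of two experts.

## 1. Introduction

Probabilistic forecasts in energy, finance and meteorology are often obtained by combining several models. The ranking of these models can differ between the center and the tails of the distribution, and it can change over time. Berrisch and Ziel (2023) therefore combine quantile functions with weights that depend on the probability level, and learn them online under the continuous ranked probability score (CRPS).

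Their theory treats each level separately. Against the best time-invariant convex weights, it gives a cumulative excess risk of order $\sqrt{T\log K}$ for $K$ experts, up to an iterated logarithm. Their best numerical results, however, come from two extensions that the theory does not cover: penalized smoothing across levels, and forgetting. Both are developed further in Berrisch and Ziel (2024). To our knowledge, it has remained open how much smoothness can gain, how much drift costs, and how the two interact.

Faster rates are known for other benchmarks. V'yugin and Trunov (2019) obtain bounded CRPS regret against the best single expert. Dhanuka et al. (2026) obtain logarithmic regret against the best linear pool with constant weights. Shen et al. (2024) prove logarithmic regret for quantile regression at one level, under a stochastic linear model with conditions on the noise. For arbitrary outcomes and many levels, Kim et al. (2026) compete with the best expert under a large class of proper quantile losses, at rate $\sqrt T$ up to logarithms. Fakoor et al. (2023) study level-dependent weights in the batch setting.

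Smooth comparators are well understood for the squared loss. For univariate functions of smoothness $s>1/2$, the minimax regret exponent is $1/(2s+1)$ (Rakhlin and Sridharan, 2014; Gaillard and Gerchinovitz, 2015). The quantile loss has no curvature, so one might expect CRPS learning to be slower. We show that it is faster.

For bounded expert forecasts and arbitrary outcomes, we

i) Introduce a forecaster with an explicit oracle inequality for spectral roughness penalties on the weights (Theorem 1).

ii) Determine the minimax regret over Sobolev balls of convex weights for large $T$, including its dependence on $K$ and on the radius. Logarithmic gaps remain at two critical values (Theorem 2).

iii) Show that sorted combinations with predictable convex weights of uniformly bounded variation cannot guarantee regret $o(T^{1/4})$ (Proposition 2).

iv) Extend the rates to unknown smoothness and to structural breaks (Corollaries 1 and 2).

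Section 2 describes the setting. Section 3 introduces a relaxation of the CRPS that explains the additional derivative. Section 4 presents the algorithm and the main results. Section 5 covers extensions and implementation, and Section 6 concludes. The proofs are in the Appendix.

## 2. Relevant Aspects of Pointwise Combination

### 2.1 Notation and setting

There are $K\ge2$ experts and $T$ rounds, where $T$ is known. In round $t$, expert $k$ reveals a quantile function, that is, a nondecreasing map $X_{t,k}:(0,1)\to[0,1]$. The forecaster then reports a distribution function $\widetilde F_t$ and observes $Y_t\in\mathbb R$. The loss is
$$\operatorname{CRPS}(F,y)=\int_{\mathbb R}\big(F(x)-\mathbb 1\{x\ge y\}\big)^2dx .$$
For a curve $q\in L^2(0,1)$, the integrated quantile loss is
$$\ell(q,y)=2\int_0^1\operatorname{QL}_p(q(p),y)\,dp,\qquad \operatorname{QL}_p(x,y)=(\mathbb 1\{y<x\}-p)(x-y).$$
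If $q$ is the quantile function of $F$, then $\ell(q,y)=\operatorname{CRPS}(F,y)$ (Gneiting and Ranjan, 2011).

A *convex weight surface* $w$ consists of measurable functions $w_{t,k}(p)\ge0$ with $\sum_kw_{t,k}(p)=1$. The regret against it is
$$\operatorname{Reg}_T(w)=\sum_{t=1}^T\operatorname{CRPS}(\widetilde F_t,Y_t)-\sum_{t=1}^T\ell\Big(\sum_{k=1}^Kw_{t,k}X_{t,k},\,Y_t\Big).$$
As in the pointwise benchmark of Berrisch and Ziel (2023), the comparator is scored level by level, without sorting.

Let $\bar y$ be the point of $[0,1]$ closest to $y$. If $q$ takes values in $[0,1]$, then $\ell(q,y)=\ell(q,\bar y)+|y-\bar y|$. All forecasts that we construct are supported on $[0,1]$, so clipping the outcomes does not change their regret. Hence, we assume $Y_t\in[0,1]$ without loss of generality.

### 2.2 Weight classes and minimax regret

Let $e_1\equiv1$ and $e_j(p)=\sqrt2\cos(\pi(j-1)p)$ for $j\ge2$. These functions form an orthonormal basis of $L^2(0,1)$. With $\tau_t=(t-\frac12)/T$, the vectors $(e_i(\tau_t))_{t\le T}$, $i\le T$, are orthonormal for the average over $t$. Thus, every convex weight surface has a unique expansion
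$$w_{t,k}(p)=\frac1K+\sum_{i=1}^T\sum_{j=1}^\infty c_{kij}\,e_i(\tau_t)\,e_j(p).\tag{1}$$
We measure its roughness by
$$\|w\|_{r,s}^2=\sum_{k,i,j}\max(i^r,j^s)^2\,c_{kij}^2 .$$
For $R>0$, let $\mathcal W_{r,s}(R)$ be the set of convex weight surfaces with $\|w\|_{r,s}\le R$.

We use the conventions $1^\infty=1$, $1/\infty=0$ and $\infty\cdot0=0$. So $r=\infty$ means time-invariant weights, and $s=\infty$ means weights that are constant across levels. For $r=\infty$, the cases $s=1$ and $s=2$ correspond to the first- and second-derivative penalties of P-splines, together with shrinkage towards uniform weights. The case $s=2$ includes a boundary condition, which Section 5.2 removes.

The minimax regret of a class $\mathcal W$ is
$$\mathcal V_T(\mathcal W)=\inf_{\text{forecasters}}\ \sup_{(X_t,Y_t)_{t\le T}}\ \sup_{w\in\mathcal W}\operatorname{Reg}_T(w).$$
Smoothness is required of the weights only. The experts may have jumps and flat parts, and may change arbitrarily between rounds.

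## 3. Fundamentals of the Relaxed CRPS

### 3.1 Quantile crossing and a relaxed loss

Level-dependent weights can produce a curve $q$ that is not monotone. The loss $\ell$ is one way to extend the CRPS to such curves. We work with a different extension,
$$\Lambda(q,y)=2\max_{u\in[0,1]}\int_0^1(\mathbb 1\{p>u\}-p)\,(q(p)-y)\,dp.\tag{2}$$
Up to normalization, this is the univariate dual objective of vector quantile regression (Carlier et al., 2016).

To turn $q$ into a distribution, put
$$A(u)=\int_0^uq(p)\,dp,\qquad A^*(x)=\max_{u\in[0,1]}\{ux-A(u)\}.$$
The function $A^*$ is convex with slopes in $[0,1]$. Let $F_q$ equal its right derivative on $[0,1)$, zero below $0$, and one from $1$ on. Then $F_q$ is a distribution function. Its quantile function is the isotonic regression of $q$, clipped to $[0,1]$. Isotonic regression is a known remedy for quantile crossing (Fakoor et al., 2023).

We abbreviate $\nu=(k,i,j)$. In sums over $\nu$, the letter $j$ denotes the last entry of $\nu$. For any square-summable $c$, define real weights $w$ by (1), and set
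$$q_t(c)=\sum_kw_{t,k}X_{t,k},\qquad \Lambda_t(c)=\Lambda(q_t(c),Y_t).$$

**Proposition 1.** *Let $q\in L^2(0,1)$ and $y\in[0,1]$.*

*(a) $\Lambda(q,y)\le\ell(q,y)$, with equality if $q$ is nondecreasing.*

*(b) $\operatorname{CRPS}(F_q,y)\le\Lambda(q,y)$.*

*(c) $\Lambda_t$ is convex, and all square-summable $c,c'$ satisfy*
$$|\Lambda_t(c)-\Lambda_t(c')|\le\sum_\nu\frac8j\,|c_\nu-c'_\nu|.$$

By (a) and (b), it suffices to control the regret in terms of $\Lambda$. The factor $1/j$ in (c) is the source of the additional derivative. The subgradient of $\ell$ jumps at every crossing of $q$ and $y$, so it can oscillate arbitrarily fast. In (2) there is only one jump. Since the experts are monotone, the resulting subgradient has bounded variation, and its cosine coefficients decay.

### 3.2 Linear pooling

The CRPS is exp-concave on bounded intervals (Korotin et al., 2019). For distributions $F_\theta$ on $[0,1]$, a probability measure $\Pi$ and $y\in[0,1]$,
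$$\exp\Big(-\tfrac12\operatorname{CRPS}\Big(\int F_\theta\,d\Pi,\,y\Big)\Big)\ge\int\exp\Big(-\tfrac12\operatorname{CRPS}(F_\theta,y)\Big)\,d\Pi.\tag{3}$$
Indeed, the second derivative of $g\mapsto e^{-\|g\|^2/2}$ in direction $v$ is $(\langle g,v\rangle^2-\|v\|^2)e^{-\|g\|^2/2}$. This is nonpositive on the unit ball of $L^2(0,1)$, so Jensen's inequality applies. It follows that exponential weighting of $M$ forecasters loses at most $2\log M$ against the best of them (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

## 4. Smoothed Online CRPS Learning

### 4.1 Pooling penalized fits

The algorithm computes penalized fits around random centers $\theta$. It then pools their forecasts according to the penalized past loss.

> **Algorithm 1: Pooled penalized CRPS learning**
>
> **Input:** penalties $\lambda_\nu\in(0,\infty]$ with $\inf_\nu\lambda_\nu>0$. Coefficients with $\lambda_\nu=\infty$ are fixed at zero and omitted.
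>
> **Initialize:** $\mu_\nu=\max(\lambda_\nu,16T/j^2)$. Let $\Pi$ be the law of independent variables $\theta_\nu\sim\mathcal N(0,\,1/\lambda_\nu-1/\mu_\nu)$.
>
> **For** $t=1,\dots,T$:
>
> 1. For each $\theta$, let $\Phi_{t-1}(\theta)$ be the minimum and $c_t(\theta)$ the minimizer of
> $$c\mapsto\sum_{t'<t}\Lambda_{t'}(c)+\sum_\nu\mu_\nu(c_\nu-\theta_\nu)^2 .$$
> 2. Let $F_{t,\theta}=F_q$ for $q=q_t(c_t(\theta))$.
> 3. Report
> $$\widetilde F_t=\frac{\int F_{t,\theta}\,e^{-\Phi_{t-1}(\theta)/2}\,d\Pi(\theta)}{\int e^{-\Phi_{t-1}(\theta)/2}\,d\Pi(\theta)}$$
> and observe $Y_t$.

Only finitely many $\theta_\nu$ have positive variance. Hence, low frequencies are averaged over, while high frequencies are only fitted. This division into a coarse and a fine part follows Gaillard and Gerchinovitz (2015). The Gaussian prior is used as in Kakade and Ng (2005). Pooling predictions to make up for missing curvature in the parameters also appears in Foster et al. (2018).

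Let $\phi(x)=x$ for $0\le x\le1$ and $\phi(x)=1+\log x$ for $x>1$.

**Theorem 1.** *For all quantile functions $X_{t,k}$ with values in $[0,1]$, all outcomes in $[0,1]$ and all square-summable $c$, Algorithm 1 satisfies*
$$\sum_{t=1}^T\operatorname{CRPS}(\widetilde F_t,Y_t)-\sum_{t=1}^T\Lambda_t(c)\le\sum_\nu\lambda_\nu c_\nu^2+\sum_\nu\phi\Big(\frac{16T}{j^2\lambda_\nu}\Big).\tag{4}$$
*If $c$ represents a convex weight surface $w$, the right side also bounds $\operatorname{Reg}_T(w)$. With clipping, this holds for arbitrary real outcomes.*

The bound has the form familiar from online ridge regression: a penalty plus a log-determinant term. The difference is that the second term contains $j^2\lambda_\nu$ in place of $\lambda_\nu$.

### 4.2 Rates and their optimality

Define the effective smoothness $\beta$ by
$$\frac1\beta=\gamma+\frac{1-\gamma}r,\qquad\gamma=\begin{cases}0,&r\le1,\\[2pt]1/(s+1),&r>1.\end{cases}\tag{5}$$
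Thus, $\beta=r$ for $r\le1$ and $\beta=r(s+1)/(r+s)$ for $r>1$. For time-invariant weights, $\beta=s+1$. Put
$$\rho_T=\begin{cases}R\sqrt K\;T^{1-r},&r\le1/2,\\[4pt]K\,\big(R^2T/K\big)^{1/(2\beta+1)},&r>1/2.\end{cases}$$

**Theorem 2.** *Consider the setting of Section 2. Let $r\in(0,\infty]$ and $s\in[0,\infty]$, not both infinite. There is a constant $C$, depending only on $r$ and $s$, with the following properties.*

*(a) For all $K$, $R$ and $T$, Algorithm 1 with $\lambda_\nu=\lambda\max(i^r,j^s)^2$ and a suitable $\lambda>0$ satisfies*
$$\sup_{w\in\mathcal W_{r,s}(R)}\operatorname{Reg}_T(w)\le C\,\rho_T\,L_T .$$
*Here $L_T=\log^{1/2}(eT)$ if $r=1/2$, $L_T=\log^{2/3}(e+R^2T/K)$ if $r=1$, and $L_T=1$ otherwise.*

*(b) If $s>0$ and $T\ge T_0(K,R,r,s)$, then*
$$\mathcal V_T(\mathcal W_{r,s}(R))\ge\rho_T/C .$$

Table 1 lists some cases.

| Behavior over time | Smoothness across levels | Minimax regret |
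|---|---|---|
| invariant | $s=2$ | $T^{1/7}$ |
| invariant | $s=1$ | $T^{1/5}$ |
| $r=2$ | constant | $T^{1/5}$ |
| $r=2$ | $s=2$ | $T^{1/4}$ |
| $r=1$ | any | $T^{1/3}$, up to a logarithm |
| $1/2<r<1$ | any | $T^{1/(2r+1)}$ |
| $r<1/2$ | any | $T^{1-r}$ |

*Table 1: Orders of the minimax regret for fixed $K$ and $R$ as $T\to\infty$.*

The theorem shows a phase transition at $r=1$. If the weights drift more smoothly than this, every additional derivative across levels lowers the exponent. If $r<1$, weights with no smoothness across levels have the same minimax order as weights that are constant across levels. In that regime, level dependence costs only a constant factor.

The lower bound does not need an adaptive adversary. For every forecaster, even a randomized one, the proof gives independent rounds and a nonrandom $w$ with expected regret at least $\rho_T/C$. So it also applies to the expected excess risk. The hard distributions have two atoms separated by a region of low density. They therefore do not conflict with fast rates obtained under density assumptions.

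### 4.3 Relationship to purely horizontal aggregation

Algorithm 1 combines across quantiles in step 2 and across probabilities in step 3. The usual format has no counterpart of step 3. It computes one weight function from the past, applies it to the new forecasts, and sorts the result (Chernozhukov et al., 2010). This format has a limit, whatever rule is used to update the weights.

**Proposition 2.** *Let $K=2$ and $V\ge1$. Suppose a forecaster chooses convex weight functions of total variation at most $V$ before seeing the current expert forecasts, and reports the sorted combination. Then there are iid data on which its expected regret against one of the two experts is at least $T^{1/4}/(600\sqrt V)$. If the unsorted combination is scored by $\ell$, the same holds with $\sqrt T/60$, without any restriction on the variation.*

Convex weights built from a fixed B-spline basis have uniformly bounded variation. For $K=2$, both experts belong to $\mathcal W_{r,s}(1)$. Hence, this format misses the minimax rate over $\mathcal W_{r,s}(1)$ whenever $\beta>3/2$. That includes time-invariant weights under both P-spline penalties. The second statement shows that the rate $\sqrt T$ cannot be improved as long as predictable weights are scored level by level.

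## 5. Extensions and Implementation Remarks

### 5.1 Unknown smoothness and structural breaks

Tuning parameters can be handled by pooling once more.

**Corollary 1.** *There is a forecaster, depending only on $K$ and $T$, that satisfies the bound of Theorem 2(a) for each $(r,s,R)$ admitted there, once $T\ge T_1(K,R,r,s)$. The constant may be larger, but still depends only on $r$ and $s$.*

Forgetting is often motivated by structural breaks. Let $\mathcal B_{N,s}(R)$ contain the convex weight surfaces for which $\{1,\dots,T\}$ splits into at most $N$ intervals, on each of which $w$ agrees with an element of $\mathcal W_{\infty,s}(R)$.

**Corollary 2.** *Let $0<s<\infty$ and $T/N\ge T_2(K,R,s)$. Up to constants depending only on $s$,*
$$\mathcal V_T(\mathcal B_{N,s}(R))\asymp NK\Big(\frac{R^2T}{NK}\Big)^{1/(2s+3)}.$$

### 5.2 Other ranges and bases

Suppose the experts of each round lie in an interval of known length $\Delta$, whose position may change. After shifting and rescaling, all upper bounds hold with a factor $\Delta$.

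Unbounded experts can be clipped to such an interval. If $\bar X_{t,k}$ are the clipped forecasts, the comparator's loss changes by at most $2\int\max_k|X_{t,k}-\bar X_{t,k}|\,dp$ per round. Consider Gaussian experts with uniformly bounded variances and uniformly bounded differences between their means. Then a length $\Delta$ of order $\sqrt{\log(KT)}$ keeps the total change bounded.

The proof of Theorem 1 uses the basis only through Proposition 1(c). Thus, $e_i(\tau_t)$ may be replaced by any features of current covariates that are bounded by $\sqrt2$.

For $s=2$, the cosine norm requires the derivative of the weights to vanish at $0$ and $1$. To remove this condition, add $p$ and $p^2$ to the basis and treat both like $e_1$. This at most triples the last sum in (4).

### 5.3 Implementation remarks

Convex weights satisfy $\sum_\nu c_\nu^2\le1$. By Proposition 1(c) and the Cauchy–Schwarz inequality, dropping all coefficients with $j>KT^3$ changes $\Lambda_t(c)$ by at most $8/T$. So the algorithm can be run in finite dimension at an additive cost of $8$.

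Step 1 is then a convex program. The function $\Phi_{t-1}$ is convex, being a partial minimum of a jointly convex function. Hence, the mixing law in step 3 is log-concave, and samplers such as those of Lovász and Vempala (2007) apply. Replacing the integral by an average of $T$ independent exact draws raises the expected CRPS by at most $1/(4T)$ per round. We do not analyze numerical precision or running time, and we report no experiments.

## 6. Summary and Conclusion

We determined the minimax regret of CRPS learning over Sobolev balls of convex weights, for bounded expert forecasts and large horizons. The order is exact apart from logarithmic factors at $r=1/2$ and $r=1$. For time-invariant weights, the CRPS gains one derivative over least squares. Under drift, smoothness across levels improves the exponent only if $r>1$. The upper bounds come from relaxing the integrated quantile loss and pooling isotonized fits. A single sorted combination with predictable weights of bounded variation cannot attain the fastest of these rates.

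Several questions remain open. One is the exact logarithmic factor at the two critical values. Another is whether the rates change when the comparator is sorted before it is scored. Finally, Algorithm 1 revisits all past observations, and a recursive version with the same guarantees would be valuable for applications.

## Appendix

Throughout, $C$ and the constants hidden in $\asymp$ depend only on $r$ and $s$.

### Proof of Proposition 1

(a) We have $\operatorname{QL}_p(x,y)=\max_{b\in\{0,1\}}(b-p)(x-y)$, which gives $\Lambda\le\ell$. If $q$ is nondecreasing, the maximizing choice $b=\mathbb 1\{q(p)>y\}$ equals $\mathbb 1\{p>u\}$ almost everywhere for some $u$.

(b) Write $F=F_q$. Inserting $\int_0^1pq(p)\,dp=A(1)-\int_0^1A(u)\,du$ into (2) gives
$$\Lambda(q,y)=2\int_0^1A(u)\,du+2A^*(y)-y .$$
Moreover, $\operatorname{CRPS}(F,y)=\int_0^yF^2\,dx+\int_y^1(1-F)^2\,dx$. Both expressions are Lipschitz in $y\in[0,1]$, with derivative $2F(y)-1$ almost everywhere. So it suffices to compare them at $y=0$.

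For $u\in(0,1)$, let $x_u=\inf\{x:F(x)\ge u\}\in[0,1]$. By the definition of $A^*$,
$$A(u)+A^*(0)\ge ux_u-A^*(x_u)+A^*(0)=\int_0^{x_u}(u-F(x))\,dx=\int_0^1(u-F(x))^+dx .$$
Integrating over $u$ yields $\Lambda(q,0)\ge\int_0^1(1-F)^2dx=\operatorname{CRPS}(F,0)$.

(c) By (2), $\Lambda_t$ is a maximum over $u$ of continuous affine functions of $c$, so it is convex. The coefficient of $c_{kij}$ in such a function is
$$2e_i(\tau_t)\int_0^1g(p)e_j(p)\,dp,\qquad g(p)=(\mathbb 1\{p>u\}-p)\,X_{t,k}(p).$$
It suffices to bound this coefficient by $8/j$ in absolute value. Both factors of $g$ are bounded by $1$, and their total variations are at most $2$ and $1$. So $|g|\le1$, and $g$ has total variation at most $3$.

For $j=1$, the coefficient is at most $2\sqrt2$. For $j\ge2$, the antiderivative $\sqrt2\sin(\pi(j-1)p)/(\pi(j-1))$ of $e_j$ vanishes at both endpoints. Integration by parts bounds the coefficient by
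$$2\sqrt2\cdot\frac{3\sqrt2}{\pi(j-1)}\le\frac{24}{\pi j}\le\frac8j .\qquad\square$$

### Proof of Theorem 1

Each $\Lambda_t$ is convex and Lipschitz on the Hilbert space with squared norm $\sum_\nu\mu_\nu c_\nu^2$. It is nonnegative by Proposition 1(b). Hence, $c_t(\theta)$ exists and is unique. As a proximal map, it is continuous in $\theta$. The integrals in Algorithm 1 are therefore well defined.

Fix $\theta$ and $c$, and write $d=c-c_t(\theta)$. By strong convexity, the objective in step 1 is at least $\Phi_{t-1}(\theta)+\sum_\nu\mu_\nu d_\nu^2$ at $c$. By Proposition 1(c),
$$\Lambda_t(c)\ge\Lambda_t(c_t(\theta))-\sum_\nu8|d_\nu|/j .$$
Add these two bounds, use $\mu_\nu d_\nu^2-8|d_\nu|/j\ge-16/(j^2\mu_\nu)$, and minimize over $c$. This gives
$$\Lambda_t(c_t(\theta))\le\Phi_t(\theta)-\Phi_{t-1}(\theta)+\varepsilon,\qquad\varepsilon=\sum_\nu\frac{16}{j^2\mu_\nu}.\tag{6}$$

Let $Z_t=\int e^{-\Phi_t/2}\,d\Pi$, so that $Z_0=1$. By (3), Proposition 1(b) and (6),
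$$e^{-\operatorname{CRPS}(\widetilde F_t,Y_t)/2}\ge\frac1{Z_{t-1}}\int e^{-\Lambda_t(c_t(\theta))/2}\,e^{-\Phi_{t-1}(\theta)/2}\,d\Pi\ge e^{-\varepsilon/2}\frac{Z_t}{Z_{t-1}} .$$
Thus, $\sum_t\operatorname{CRPS}(\widetilde F_t,Y_t)\le T\varepsilon-2\log Z_T$.

Now fix $c$ with $\sum_\nu\lambda_\nu c_\nu^2<\infty$, since otherwise there is nothing to prove. By definition,
$$\Phi_T(\theta)\le\sum_t\Lambda_t(c)+\sum_\nu\mu_\nu(c_\nu-\theta_\nu)^2 .$$
For $\theta_\nu\sim\mathcal N(0,1/\lambda_\nu-1/\mu_\nu)$, a Gaussian integral gives
$$\mathbb E\,e^{-\mu_\nu(c_\nu-\theta_\nu)^2/2}=\sqrt{\lambda_\nu/\mu_\nu}\;e^{-\lambda_\nu c_\nu^2/2},$$
also when the variance is zero. Therefore,
$$-2\log Z_T\le\sum_t\Lambda_t(c)+\sum_\nu\lambda_\nu c_\nu^2+\sum_\nu\log(\mu_\nu/\lambda_\nu).$$
With $x_\nu=16T/(j^2\lambda_\nu)$, we have $\mu_\nu/\lambda_\nu=\max(1,x_\nu)$ and $T\varepsilon=\sum_\nu\min(1,x_\nu)$. Since $\phi(x)=\min(1,x)+\log\max(1,x)$, this proves (4). The last claim follows from Proposition 1(a) and the clipping identity in Section 2.1. $\square$

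### Proof of Theorem 2(a)

Write $\lambda=16T/z^2$ with $z>0$. Put $\Gamma=R^2T/K$ and $d_{ij}=j\max(i^r,j^s)$. By Theorem 1, every $w\in\mathcal W_{r,s}(R)$ satisfies
$$\operatorname{Reg}_T(w)\le K\Big(\frac{16\Gamma}{z^2}+S(z)\Big),\qquad S(z)=\sum_{i\le T}\sum_{j\ge1}\phi\big(z^2/d_{ij}^2\big).\tag{7}$$

*Case $r\le1/2$.* Since $\phi(x)\le x$,
$$S(z)\le z^2\sum_jj^{-2}\sum_{i\le T}i^{-2r}\le Cz^2T^{1-2r}L_T^2 .$$
The choice $z^2=\sqrt\Gamma\,T^{r-1/2}/L_T$ gives the claim.

*Case $r>1/2$.* Let $H(u)$ be the number of pairs $(i,j)$ with $d_{ij}\le u$. Since $\phi(x)=\int_0^x\min(1,1/v)\,dv$,
$$S(z)=\int_0^\infty H(z/\sqrt v)\min(1,1/v)\,dv.\tag{8}$$
We have $H(u)=0$ for $u<1$. For $u\ge1$,
$$H(u)\le\sum_{j\le u^{1/(s+1)}}(u/j)^{1/r}.$$
For $r<1$, the series $\sum_jj^{-1/r}$ converges, so $H(u)\le Cu^{1/r}$. For $r>1$, comparison with an integral gives $H(u)\le Cu^{1/r+(1-1/r)/(s+1)}$. In both cases, $H(u)\le Cu^{1/\beta}$ by (5).

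Because $1/2<\beta<\infty$, (8) yields $S(z)\le Cz^{1/\beta}$. The choice $z=\Gamma^{\beta/(2\beta+1)}$ in (7) gives the bound $CK\Gamma^{1/(2\beta+1)}$.

For $r=1$, we have $H(u)\le u(1+\log^+u)$, so (8) yields $S(z)\le Cz(1+\log^+z)$. Here we choose $z=(\Gamma/\log(e+\Gamma))^{1/3}$. $\square$

### Proof of Theorem 2(b)

We use a prior on signs, as in Assouad's method (Tsybakov, 2009). We bound the expected regret under this prior from below. The bound then holds for at least one fixed choice of the signs. Any randomization of the forecaster is treated as independent side information.

*Step 1: an information bound.* Let $\sigma$ be a uniform sign. Suppose we see at most $n$ observations that are independent given $\sigma$. Assume that flipping $\sigma$ changes the law of each observation only by moving mass $2\zeta$ between two atoms, both of which always have mass at least $1/6$. Then
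$$\mathbb E\,\big|\mathbb E[\sigma\mid\text{observations}]\big|\le5\zeta\sqrt n.\tag{9}$$
Indeed, the left side is the total variation distance between the two joint laws. Each observation contributes a Kullback–Leibler divergence of at most its $\chi^2$-divergence, which is at most $2\cdot6\cdot(2\zeta)^2=48\zeta^2$. Pinsker's inequality gives (9).

*Step 2: a single round.* Fix a cell $[a,a+h]\subset[1/3,2/3]$, and put
$$Q(p)=\min\big(1,\max(0,(p-a)/h)\big),\qquad D=\min(Q,1-Q).$$
The function $D$ vanishes outside the cell, and $0\le D\le1/2$. Both $Q+D=\min(2Q,1)$ and $Q-D=\max(2Q-1,0)$ are admissible expert forecasts.

For $|\xi|\le1/6$, let $G_\xi$ be the distribution function on $[0,1]$ with
$$G_\xi(x)=a+hx-\xi\qquad\text{for }0\le x<1 .$$
It has atoms of mass at least $1/6$ at $0$ and at $1$. The quantile function of $G_0$ is $Q$.

Let $Y\sim G_\xi$. The derivative of $\mathbb E\operatorname{QL}_p(x,Y)$ in $x\in(0,1)$ is $G_\xi(x)-p$. For $p$ in the cell, this equals $h(x-Q(p))-\xi$. Hence, every measurable $g$ with $|g|\le1$ satisfies
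$$\mathbb E\big[\ell(Q+gD,Y)-\ell(Q,Y)\big]=\int_0^1\big(hg^2D^2-2\xi gD\big)\,dp.\tag{10}$$

For a forecast $F$, put $\hat\xi=\int_0^1(G_0-F)\,dx$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[\operatorname{CRPS}(F,Y)-\ell(Q,Y)\big]=\int_{\mathbb R}(F-G_\xi)^2dx-\xi^2\ge(\xi-\hat\xi)^2-\xi^2=\hat\xi^2-2\hat\xi\xi .$$
Now let $\xi$ be random, let $F$ be measurable with respect to the forecaster's information $\mathcal H$, and let $Y\sim G_\xi$ given $(\xi,\mathcal H)$. Conditioning on $\mathcal H$ and minimizing over $\hat\xi$ gives
$$\mathbb E\big[\operatorname{CRPS}(F,Y)-\ell(Q,Y)\big]\ge-\mathbb E\big[(\mathbb E[\xi\mid\mathcal H])^2\big].\tag{11}$$

Let $m=\lfloor K/2\rfloor\ge K/3$. For $k\le m$, experts $2k-1$ and $2k$ will report $Q+\epsilon_{t,k}D$ and $Q-\epsilon_{t,k}D$, where $\epsilon_{t,k}$ is a sign. The comparator gives them the weights $1/K+v_k(\tau_t,p)$ and $1/K-v_k(\tau_t,p)$, with $|v_k|\le\delta\le1/K$. If $K$ is odd, the last expert reports $Q$ and has weight $1/K$. These weights are convex. The combined curve is $Q+gD$ with $g=2\sum_k\epsilon_{t,k}v_k$, and $|g|\le1$.

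*Step 3: the case $r\le1/2$.* Use the cell $[1/3,2/3]$ in every round, so that $h=1/3$ and $\int D\,dp=1/12$. Draw independent uniform signs $\sigma_t$. Set $\epsilon_{t,k}=1$, $v_k(\tau_t,p)=\delta\sigma_t$ and $Y_t\sim G_{\sigma_t/6}$.

The sign $\sigma_t$ is independent of the forecaster's information, so the right side of (11) is zero. With $g=2m\delta\sigma_t$, the right side of (10) is
$$\frac{2m\delta}3\int\big(2m\delta D^2-D\big)\,dp\le-\frac{m\delta}{36}.$$
By Parseval's identity, $\|w\|_{r,s}^2\le T^{2r}K\delta^2$. Take $\delta=RT^{-r}/\sqrt K$, which is at most $1/K$ for large $T$. Then $w\in\mathcal W_{r,s}(R)$, and the expected regret is at least $Tm\delta/36\ge\rho_T/108$.

*Step 4: the construction for $r>1/2$.* Fix a function $\psi\in C^\infty(\mathbb R)$ with compact support in $(0,1)$, such that $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]$. Let $I$ and $J$ be positive integers. Divide $[1/3,2/3]$ into $J$ cells $[a_l,a_l+h]$ with $h=1/(3J)$. Put
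$$\psi_l(p)=\psi\big((p-a_l)/h\big)\quad(l\le J),\qquad\chi_b(\tau)=\psi(I\tau-b+1)\quad(b\le I).$$
If $J=1$, use $\psi_1\equiv1$ instead. If $I=1$, use $\chi_1\equiv1$ instead. Draw independent uniform signs $\sigma_{blk}$, and set
$$v_k(\tau,p)=\delta\sum_{b,l}\sigma_{blk}\,\chi_b(\tau)\,\psi_l(p).$$
The summands have disjoint supports, so $|v_k|\le\delta$.

For each $b$, at least $\lfloor T/(2I)\rfloor$ rounds satisfy $\chi_b(\tau_t)=1$. Assign $n=\lfloor T/(2IJ)\rfloor$ of them to each cell $l$. In all unassigned rounds, the experts and the outcome are identically zero, so the regret in those rounds is nonnegative.

In a round assigned to $(b,l)$, use cell $l$ and fresh independent uniform signs $\epsilon_{t,k}$. Draw $Y_t\sim G_{\xi_t}$, where
$$\xi_t=\delta h\sum_{k\le m}\epsilon_{t,k}\sigma_{blk}.$$
Then $|\xi_t|\le h/2\le1/6$ and $\mathbb E\xi_t^2=m\delta^2h^2$.

On the cell, the comparator has $g=2\xi_t\psi_l/h$. We have $\psi_lD\le1/2$ and $\int\psi_lD\,dp\ge3h/16$. So the right side of (10) is
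$$\frac{4\xi_t^2}h\int\big((\psi_lD)^2-\psi_lD\big)\,dp\le-\frac38\,\xi_t^2 .$$

Let $\hat\sigma_k$ be the conditional mean of $\sigma_{blk}$ given the earlier rounds. Condition in addition on all other signs. By Jensen's inequality, this can only increase $\mathbb E|\hat\sigma_k|$. At most $n$ outcomes depend on $\sigma_{blk}$, so (9) with $\zeta=\delta h$ gives $\mathbb E|\hat\sigma_k|\le5\delta h\sqrt n$. The current signs $\epsilon_{t,k}$ are independent of the past and of all $\sigma_{blk}$. Therefore,
$$\mathbb E\big[(\mathbb E[\xi_t\mid\mathcal H])^2\big]=\delta^2h^2\sum_k\mathbb E\hat\sigma_k^2\le m\delta^2h^2\cdot5\delta h\sqrt n .$$
If $\delta h\sqrt n\le1/40$, then (10) and (11) show that each assigned round has expected regret at least $(\frac38-\frac18)m\delta^2h^2$. In that case,
$$\mathbb E\operatorname{Reg}_T(w)\ge\tfrac14\,IJ\,m\,n\delta^2h^2.\tag{12}$$

*Step 5: the roughness of the comparator.* Assume that $I=1$ if $r=\infty$, and $J=1$ if $s=\infty$. We claim that
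$$\|w\|_{r,s}^2\le CK\delta^2\,(I^{2r}+J^{2s}).\tag{13}$$
Let $f=v_k(\cdot,p)$ for a fixed $p$, and let $f_1,\dots,f_T$ be its discrete cosine coefficients. By Parseval's identity, $\sum_if_i^2\le\delta^2$. We show that $\sum_ii^{2r}f_i^2\le C\delta^2I^{2r}$. If $I=1$, only $f_1$ is nonzero and this is clear.

Otherwise, extend $f$ to an even $2$-periodic function. This extension is smooth. The expansion $f(\tau_t)=\sum_if_ie_i(\tau_t)$ then holds for all integers $t$. Consider the second difference
$$f\mapsto T^2\big(f(\cdot+1/T)-2f+f(\cdot-1/T)\big).$$
It multiplies $e_i$ by $-4T^2\sin^2(\pi(i-1)/(2T))$, whose absolute value is at least $4(i-1)^2$. Let $d=\lceil r/2\rceil$. The $d$-th iterate of the second difference of $f$ is bounded by $\sup|f^{(2d)}|\le C\delta I^{2d}$. So Parseval's identity gives $\sum_i(i-1)^{4d}f_i^2\le C\delta^2I^{4d}$, and hence $\sum_ii^{4d}f_i^2\le C\delta^2I^{4d}$. The desired bound follows from $i^{2r}\le I^{2r}(1+(i/I)^{4d})$.

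The same argument applies to $f=v_k(\tau_t,\cdot)$, with the second derivative in place of the second difference. It gives $\sum_jj^{2s}\langle f,e_j\rangle^2\le C\delta^2J^{2s}$. Integrate the first bound over $p$, average the second over $t$, and sum over the experts. Since $\max(i^r,j^s)^2\le i^{2r}+j^{2s}$, Parseval's identity yields (13).

*Step 6: choice of parameters.* Let $\gamma$ be as in (5). Then $\gamma<1$, because $s>0$. With $\Gamma=R^2T/K$ and $z=\Gamma^{\beta/(2\beta+1)}$, take
$$I=\lceil z^{(1-\gamma)/r}\rceil,\qquad J=\lceil z^\gamma\rceil,\qquad\delta=\kappa Rz^{\gamma-1}/\sqrt K ,$$
where $\kappa\in(0,1]$ is chosen below. For large $T$, we have $z\ge1$, $\delta\le1/K$, $IJ\asymp z^{1/\beta}$ and $n\asymp Tz^{-1/\beta}$. Also, $I^r$ and $J^s$ are at most $Cz^{1-\gamma}$. Thus, (13) gives $\|w\|_{r,s}^2\le C\kappa^2R^2$, and
$$n\delta^2h^2\asymp\kappa^2\,\Gamma\,z^{-2-1/\beta}=\kappa^2 .$$
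Choose $\kappa$ small enough, depending only on $r$ and $s$, that $\|w\|_{r,s}\le R$ and $\delta h\sqrt n\le1/40$. Then (12) is at least $Kz^{1/\beta}/C=\rho_T/C$. $\square$

### Proof of Proposition 2

Divide $[1/3,2/3]$ into $J$ cells of length $h=1/(3J)$, with left endpoints $a_l$ and midpoints $p_l$. Let $\zeta=1/(10\sqrt T)$, and let $\sigma$ be a uniform sign. In each round, draw a cell $l$ and a sign $\epsilon$ uniformly and independently.

If $\epsilon=1$, expert 1 reports $\mathbb 1\{p>a_l\}$ and expert 2 reports $\mathbb 1\{p>a_l+h\}$. If $\epsilon=-1$, the reports are exchanged. The outcome is $0$ with probability $p_l-\epsilon\sigma\zeta$, and $1$ otherwise. Given $\sigma$, the rounds are iid.

Write the forecaster's weight on expert 1 as $\frac12+v_t(p)$, so that $|v_t|\le\frac12$. The combined curve $q$ equals $0$ to the left of the cell, $\frac12+\epsilon v_t$ on the cell, and $1$ to the right. Given the past and $(\sigma,l,\epsilon)$, its expected loss minus that of uniform weights is
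$$2\int_{a_l}^{a_l+h}(p_l-\epsilon\sigma\zeta-p)\,\epsilon v_t(p)\,dp .$$
The function $v_t$ does not depend on the current $(l,\epsilon)$. Averaging over them gives $-2\zeta h\sigma\bar v_t$, where $\bar v_t$ is the mean of $v_t$ on $[1/3,2/3]$. The better expert corresponds to $v\equiv\sigma/2$ and has the value $-\zeta h$.

By (9), applied conditionally on the cells and signs, $\mathbb E[2\sigma\bar v_t]\le5\zeta\sqrt T=1/2$. So the unsorted curve has expected regret at least $\zeta h/2$ per round. Taking $J=1$ proves the second statement.

The sorted curve $q^*$ only rearranges the values inside the cell. In $\operatorname{QL}_p(x,y)=(x-y)^+-p(x-y)$, the integral of the first term is unchanged by rearrangement. Also, $\int(q^*-q)\,dp=0$. Hence,
$$\ell(q,y)-\ell(q^*,y)=2\int_{a_l}^{a_l+h}(p-p_l)(q^*-q)\,dp\le\frac{h^2}2\,o_l,$$
where $o_l$ is the oscillation of $v_t$ on cell $l$. Since $\sum_lo_l\le V$, sorting gains at most $h^2V/(2J)=\frac32h^3V$ per round on average.

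Take $J=\lceil\sqrt{V/\zeta}\,\rceil$. Then $\frac32h^2V\le\zeta/6$ and $h\ge\frac16\sqrt{\zeta/V}$. The expected regret is therefore at least
$$\frac{T\zeta h}3\ge\frac{T\zeta^{3/2}}{18\sqrt V}\ge\frac{T^{1/4}}{600\sqrt V}.$$
Each of the two bounds holds on average over $\sigma$, and thus for one of its values. $\square$

### Proof of Corollary 1

Run Algorithm 1 with $\lambda=16T/z^2$ for all parameters $(r',s',z)$ in the following grid. The values $r'>0$ and $s'\ge0$ are multiples of $1/(2T)$ up to $T$, or infinite. The values of $z$ are the powers of two between $2^{-T}$ and $2^T$. The grid has $O(T^5)$ points, so pooling the runs as in Section 3.2 costs $O(\log T)$.

Fix $(r,s,R)$, and round $r$ and $s$ down to grid values $r'$ and $s'$. Then $\mathcal W_{r,s}(R)\subset\mathcal W_{r',s'}(R)$. For large $T$, finite parameters move by at most $1/(2T)$, while $1/2$, $1$ and $\infty$ do not move. So $r'$ lies in the same case of the proof of Theorem 2(a) as $r$. The constants in that proof are locally bounded within each case, and $\rho_T$ changes by a factor that tends to one.

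For large $T$, the value of $z$ chosen in that proof lies in the range of the grid. Rounding it down multiplies the bound (7) by at most $4$. Finally, $\log T=o(\rho_T)$. $\square$

### Proof of Corollary 2

For each partition into at most $N$ intervals, restart Algorithm 1 on every interval, tuned to its length and to $r=\infty$. Consider a comparator in $\mathcal B_{N,s}(R)$ and the run that uses its partition. By Theorem 2(a) and concavity, this run has regret at most
$$CNK\big(R^2T/(NK)\big)^{1/(2s+3)}.$$
There are at most $(eT/N)^N$ partitions, so pooling the runs adds at most $2N\log(eT/N)$. This is dominated by the displayed term when $T/N$ is large.

For the lower bound, concatenate $N$ independent copies of the construction for Theorem 2(b), each with $r=\infty$ and horizon $\lfloor T/N\rfloor$. In any remaining rounds, let the experts and the outcome be zero, and keep the last weights. Earlier copies act only as independent side information. So the $N$ lower bounds add up, and the concatenated comparator belongs to $\mathcal B_{N,s}(R)$. $\square$
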